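# Spherical separation with the center at the barycenter: even and odd dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the price of fixing the center of a separating sphere at the barycenter of the enclosed class. A set of $p$ points in $\mathbb{R}^n$, with $n$ fixed, is labeled by an unknown sphere from a fixed open family of spheres with a common interior point. The points are placed so as to minimize the root mean square error on the center.

With a free center the least error has order $1/p$. With the barycenter it has order $1/p$ if $n$ is even, and exactly $(\log p)^{(n-1)/2}/p$ if $n$ is odd.

Finally we show that, for even $n$, barycentric spheres can separate $\Theta(p^{n+1})$ dichotomies of $p$ points, the same order as unrestricted spheres. For odd $n$ we obtain this count up to a power of $\log p$.

**Keywords:** Classification, Spherical separation, Barycenter, Discrepancy.

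## 1 Introduction

A classifier is often made cheaper by setting some of its parameters through a simple rule and optimizing only the others. It is then natural to ask what the rule costs.

Classification by a sphere [16] is a case in point. Astorino and Gaudioso [3] showed that, once the center is fixed, the optimal radius is found essentially by sorting. In their experiments the center is the barycenter of the class to be enclosed. Later work lets the center move [2] or sends it to infinity [1].

We ask whether the barycenter can ever be as good as a free center. Suppose that the two classes are generated by an unknown sphere. On a badly placed dataset the barycenter is of course far from the true center. We therefore allow the best dataset, chosen before the sphere is known, so that any loss is due to the rule itself. We work in the input space, in fixed dimension, with a family of spheres having a common interior point.

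The answer depends on the parity of the dimension. For even $n$ the barycenter loses only a constant factor in root mean square error. For odd $n$ it loses a factor of order $(\log p)^{(n-1)/2}$, and no placement of the $p$ points avoids this.

We are not aware of earlier work on this question. The closest results concern discrepancy, that is, the difference between the number of points in a ball and its normalized volume. For $N$ points in a torus, with all centers and a range of radii allowed, its root mean square is at least of order $N^{1/2-1/(2n)}$ (Beck [4], Montgomery [14]). The same bound holds for spherical caps of certain single radii when $n\not\equiv1 \pmod 4$ [5]. For our family we prove that the optimal discrepancy is bounded for even $n$ and has order $(\log N)^{(n-1)/2}$ for odd $n$.

We also count the separable dichotomies, in the spirit of Cover [7]. In the plane, and for a fixed radius, sets cut out by a disc centered at their barycenter are the stable cones of particle physics [15].

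Several ingredients are classical. Our construction extends Archimedes' theorem that the squares of the four segments of two perpendicular chords add up to the square of the diameter [12] (see [13] for other extensions). Estimating a volume along rays is the nucleator of stereology [11]. The lower bound uses the positivity argument of Cassels and Montgomery [14], and a change of sign of the radius in the spirit of Newton's argument on integrable ovals [18].

Section 2 treats the free center, and section 3 states the problem and the main theorems. The upper bounds are proved in section 4 and the lower bounds in section 5. Section 6 counts dichotomies.

As in [3], the *sphere* $S(x,R)$ is the closed ball of center $x$ and radius $R$. We write $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ when $f\lesssim g\lesssim f$. Unless otherwise stated, implied constants depend only on $n$ and on the family of spheres, and $p$ and $N$ are sufficiently large.

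## 2 Separation with a free center

Fix $\rho>0$ and $z_2>z_1>\rho^2$, and let

$$W\stackrel{\triangle}{=}\{(x,z)\in\mathbb{R}^n\times\mathbb{R}\mid \|x\|<\rho,\ z_1<z<z_2\}.$$

We identify $(x,z)\in W$ with the sphere $S(x,\sqrt z)$, which has the origin in its interior. It splits a finite set $\mathcal P\subset\mathbb{R}^n$ into the classes

$$\mathcal A(x,z)=\mathcal P\cap S(x,\sqrt z),\qquad \mathcal B(x,z)=\mathcal P\setminus\mathcal A(x,z).$$

A sphere *separates* $\mathcal A$ from $\mathcal B$ if it contains $\mathcal A$ and has no point of $\mathcal B$ in its interior. A *center rule* is any map $\Gamma$ from the subsets of $\mathcal P$ to $\mathbb{R}^n$. Its error is

$$E(\mathcal P,\Gamma)\stackrel{\triangle}{=}\Big(\int_W\|\Gamma(\mathcal A(x,z))-x\|^2\,dx\,dz\Big)^{1/2}.$$

We put $s_0=\rho+\sqrt{z_2}+1$.

**Proposition 2.1** *i) Let $U\subset W$ be an open box with sides parallel to the axes. If the union of the spheres of $U$ contains at most $q$ points of $\mathcal P$, then $E(\mathcal P,\Gamma)\ge c_U/(q+1)$ for every $\Gamma$, where $c_U>0$ depends only on $U$.*

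*ii) There is a set of at most $p$ points such that, for all $(x,z)\in W$, every sphere separating $\mathcal A(x,z)$ from $\mathcal B(x,z)$ has its center within $O(1/p)$ of $x$.*

**Proof** Let $(x,z)$ cross $U$ along a segment of length $l$ parallel to the first axis. Each point enters and leaves the sphere at most once. Hence $\Gamma(\mathcal A(x,z))$ is constant on each of at most $2q+1$ intervals, of lengths $l_j$. The squared error on the segment integrates to at least $\sum_j l_j^3/12\ge l^3/(12(2q+1)^2)$. Integrating over the other variables gives i).

For ii), take on each axis the multiples of a step $\eta\asymp1/p$ lying in $[-s_0,s_0]$. A sphere with center $x$ cuts from the $i$-th axis a chord with midpoint $x_i$. The corresponding endpoints for the true sphere and for a separating one differ by at most $\eta$, and so do the midpoints. $\square$

Thus the least error with a free center has order $1/p$ in every dimension.

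## 3 The problem

Let $g(\mathcal A)$ be the barycenter of $\mathcal A$, with $g(\emptyset)=0$. The method of [3], with $x_0=g(\mathcal A)$ and a weight $C>0$, obtains the squared radius by solving

$$\min_{\zeta\ge0}\ \zeta+C\sum_{a\in\mathcal A}\max\{0,\|a-x_0\|^2-\zeta\}+C\sum_{b\in\mathcal B}\max\{0,\zeta-\|b-x_0\|^2\}.\tag{1}$$

Our problem is to minimize $E(\mathcal P,g)$. Define

$$\Lambda(p)\stackrel{\triangle}{=}\begin{cases}1&\text{if $n$ is even,}\\(\log p)^{n-1}&\text{if $n$ is odd.}\end{cases}$$

**Theorem 3.1** *For fixed $n$ and $W$,*

$$\inf_{|\mathcal P|\le p}E(\mathcal P,g)\asymp\frac{\sqrt{\Lambda(p)}}{p}.$$

The proof passes through the quantities

$$m(x,z)=|\mathcal A(x,z)|,\qquad V(x,z)=\sum_{y\in\mathcal A(x,z)}(y-x),\qquad \Delta(x,z)=m(x,z)-Nz^{n/2},$$

where $N\ge 0$ is a real parameter. Note that $V=m\,(g(\mathcal A)-x)$. We call $D(\mathcal P,N)\stackrel{\triangle}{=}\|\Delta\|_{L^2(W)}$ the *discrepancy*.

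**Theorem 3.2** *For fixed $n$ and $W$, the infimum of $D(\mathcal P,N)$ over all finite sets $\mathcal P$ has order $\sqrt{\Lambda(N)}$.*

The two theorems are linked by the following fact.

**Proposition 3.3** *For every finite $\mathcal P$ there is an $N\ge0$, not necessarily large, such that $D(\mathcal P,N)\lesssim\|V\|_{L^2(W)}$.*

**Proof** The indicator of $\{z\ge\|y-x\|^2\}$ has $z$-derivative $\delta(z-\|y-x\|^2)$ and $x$-gradient $2(y-x)\delta(z-\|y-x\|^2)$. Summing over $y\in\mathcal P$ we get, in the sense of distributions,

$$\nabla_xm=2\partial_zV,\qquad \operatorname{div}_xV=2z\,\partial_zm-nm.$$

Therefore $f=z^{-n/2}m$ satisfies

$$\nabla_xf=2z^{-n/2}\partial_zV,\qquad \partial_zf=\tfrac12z^{-n/2-1}\operatorname{div}_xV,$$

and so $\|\nabla f\|_{H^{-1}(W)}\lesssim\|V\|_{L^2(W)}$. On a bounded connected Lipschitz domain, Nečas' inequality [10, Ch. I, §2] states that $\|f-\bar f\|_{L^2}\lesssim\|\nabla f\|_{H^{-1}}$, where $\bar f$ is the mean of $f$. Take $N=\bar f$. $\square$

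## 4 The construction

We place the points on few rays, with the radial density of Lebesgue measure.

**Algorithm 1**

**Initialization.** Given $N$, set $\nu=n+2$ if $n$ is even. If $n$ is odd set $\nu=\lceil c_0\log N\rceil$, with $c_0$ a large constant.

**Step 1.** Choose distinct unit vectors $u_1,\dots,u_L$ and positive weights $\lambda_1,\dots,\lambda_L$, invariant under $u\mapsto-u$, such that $\sum_i\lambda_if(u_i)$ is the mean of $f$ on $\{\|u\|=1\}$ for every polynomial $f$ of degree at most $\nu$.

**Step 2.** Draw $\theta_1,\dots,\theta_L$ independently and uniformly from $(0,1)$.

**Step 3.** Return $\mathcal P=\{su_i\mid 1\le i\le L,\ 0<s\le s_0,\ N\lambda_is^n-\theta_i\in\mathbb Z\}$.

**Remark.** The polynomials in step 1, restricted to $\{\|u\|=1\}$, form a space of dimension $O(\nu^{n-1})$. By Carathéodory's theorem and symmetrization we can, and do, take $L\lesssim\Lambda(N)$. Moreover $|\mathcal P|\le Ns_0^n+L$.

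**Remark.** In the plane, six equally weighted rays at angles of $60^\circ$ suffice.

**Theorem 4.1** *For the output of algorithm 1, uniformly on $W$,*

$$|\Delta|+\|V\|\lesssim L\quad\text{for all }\theta,\qquad\qquad \mathbb E\big(\Delta^2+\|V\|^2\big)\lesssim L.$$

**Proof** The ray of direction $u$ leaves $S(x,\sqrt z)$ at distance

$$\sigma(u)=x^Tu+\sqrt{z-\|x\|^2+(x^Tu)^2}$$

from the origin. If $f$ has compact support and bounded variation, then $\sum_{j\in\mathbb Z}f(j+\theta_i)$ has expectation $\int f$, and differs from it by at most the variation of $f$. Apply this to the functions $1$ and $(v/(N\lambda_i))^{1/n}$, restricted to $0<v\le N\lambda_i\sigma(u_i)^n$. The contributions of the $i$-th ray to $m$ and $V$ are then within $O(1)$ of their expectations

$$N\lambda_i\sigma(u_i)^n\qquad\text{and}\qquad N\lambda_i\Big(\frac n{n+1}\sigma(u_i)^{n+1}u_i-\sigma(u_i)^nx\Big).$$

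The rays are independent, so it remains to show that $\mathbb E\Delta$ and $\mathbb EV$ are $O(1)$.

Computing the volume and the barycenter of $S(x,\sqrt z)$ in polar coordinates, we see that the functions

$$\sigma(u)^n\qquad\text{and}\qquad\frac n{n+1}\sigma(u)^{n+1}u-\sigma(u)^nx\tag{2}$$

have means $z^{n/2}$ and $0$. We need the rule of step 1 to integrate them with error $O(1/N)$.

Let $n$ be even. The numbers $\sigma(u)$ and $-\sigma(-u)$ are the roots of $s^2-2(x^Tu)s+\|x\|^2-z$. Their power sums

$$\sigma(u)^n+\sigma(-u)^n,\qquad \sigma(u)^{n+1}-\sigma(-u)^{n+1}$$

are polynomials in $u$ of degrees at most $n$ and $n+1$. Hence the even parts of the functions (2) are polynomials of degree at most $n+2$. The odd parts cancel by symmetry, and the rule is exact.

Let $n$ be odd. Since $z-\|x\|^2\ge z_1-\rho^2>0$, the function $a\mapsto a+\sqrt{z-\|x\|^2+a^2}$ is holomorphic and uniformly bounded on a fixed complex neighborhood of $[-\rho,\rho]$. By Bernstein's theorem [17, Ch. 8], its $n$-th and $(n+1)$-th powers are within $O(e^{-c\nu})$ of polynomials of degree $\nu-1$ on $[-\rho,\rho]$, for some $c>0$. The weights are positive and sum to one, so the error is $O(e^{-c\nu})$. This is $O(1/N)$ for large $c_0$. $\square$

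In particular $m\gtrsim N$ on $W$, and for some $\theta$ both $\Delta$ and $V$ have $L^2$ norm $O(\sqrt L)$. This proves the upper bound in theorem 3.2. Taking $N=p/(2s_0^n)$ gives the upper bound in theorem 3.1.

**Corollary 4.2** *Let $n$ be even, let $C>1$ and let $\mathcal P$ be given by algorithm 1. For every $(x,z)\in W$, any optimal solution of (1) for the classes $\mathcal A(x,z)$, $\mathcal B(x,z)$ leaves only $O(1)$ points with positive classification error.*

**Proof** Put $R=\sqrt z$ and $\eta=\|x_0-x\|=O(1/N)$. The points of $\mathcal A$ are within $R+\eta$ of $x_0$, and those of $\mathcal B$ are farther than $R-\eta$. The objective increases beyond $(R+\eta)^2$, so any optimal $\zeta$ is at most $(R+\eta)^2$. If a point of $\mathcal A$ has positive error then $\zeta\ge(R-\eta)^2$, since otherwise the right derivative would be at most $1-C<0$.

Hence every point $y$ with positive error satisfies $\big|\|y-x\|-R\big|\le2\eta$. Each of the $O(1)$ rays carries $O(1)$ such points. $\square$

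## 5 The lower bound

If $n$ is even or $n=1$, the lower bound in theorem 3.1 follows from proposition 2.1. The one in theorem 3.2 holds because $m$ is an integer, while the mean square distance of $Nz^{n/2}$ from the integers tends to $1/12$.

From now on in this section $n\ge3$ is odd. We show that a set of discrepancy $D$ meets a typical thin shell in $O(D^2+1)$ small clusters. We then show that, in odd dimension, small discrepancy requires at least of order $(\log N)^{n-1}$ clusters.

A dilation changes all our quantities by constant factors, so we may assume $z_1<1<z_2$. Fix $\varepsilon\in(0,1/100)$ so small that

$$W_0=\{(x,z)\mid \|x\|<2\varepsilon,\ |z-\|x\|^2-1|<20\varepsilon\}\subset W,$$

and that every sphere of $W_0$ lies in every sphere of some fixed nonempty open $W_1\subset W$. Write $D=D(\mathcal P,N)$, and let $\mathcal P_0$ consist of the points of $\mathcal P$ lying in some sphere of $W_0$. These points have norm at most $2$. Since $|\mathcal P_0|\le m$ on $W_1$,

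$$|\mathcal P_0|\lesssim N+D\qquad\text{for every }N\ge0.\tag{3}$$

In the next three lemmas we assume that $N$ is large and $D\le\sqrt N$, so that $|\mathcal P_0|\lesssim N$. Put

$$\gamma=\frac1{2(3n+1)^2},\qquad h=N^{-\gamma},\qquad J=[1-\varepsilon/4,\,1+\varepsilon/4].$$

For $R\in J$ let $Y(R)$ be a largest subset of $\{y\in\mathcal P_0\mid |\|y\|-R|\le h\}$ with mutual distances greater than $2\sqrt h$. We choose it piecewise constant in $R$.

**Lemma 5.1** $\displaystyle\int_J|Y(R)|\,dR\lesssim D^2+1.$

**Proof** *Step 1: choice of a scale.* For $y\in\mathcal P_0$ let $k_y(r)=|\mathcal P_0\cap S(y,r)|$, and put $b=10/\gamma$. Call $r=2^i$ *regular* for $y$ if

$$k_y(2^jr)\le2^{bj}k_y(r)\qquad\text{for all integers }j\ge1.$$

If $2^i$ is not regular, then $\log_2k_y$ grows by more than $bj$ between the exponents $i$ and $i+j$, for some $j\geq1$. Proceeding upwards, we cover the irregular exponents with $2^i\in[h,\sqrt h]$ by disjoint intervals $[i,i+j)$ of this kind. There are thus at most $b^{-1}\log_2|\mathcal P_0|$ such exponents. This is less than half the number of powers of two in $[h,\sqrt h]$.

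By averaging, there is a power of two $r\in[h,\sqrt h]$ with

$$\int_J|\{y\in Y(R)\mid r\text{ is regular for }y\}|\,dR\ge\frac12\int_J|Y(R)|\,dR.$$

Among the points of $\bigcup_RY(R)$ for which $r$ is regular, take a maximal set $Z$ with mutual distances greater than $r$. Each $y$ counted on the left is within $r$ of some $v\in Z$, and then $|\|v\|-R|\le2r$. Distinct points of $Y(R)$ give distinct $v$. Hence

$$\int_J|Y(R)|\,dR\le8r|Z|.\tag{4}$$

Note also that $|\|v\|^2-1|\le\varepsilon$ for all $v\in Z$.

*Step 2: an exponential sum.* Put $t=z-\|x\|^2$ and $\ell_y(x)=\|y\|^2-2x^Ty$. Then $y\in S(x,\sqrt z)$ if and only if $\ell_y(x)\le t$. Let $\chi$ be smooth, supported in $|t-1|<20\varepsilon$ and equal to one for $|t-1|\le11\varepsilon$. Define

$$G(x,\tau)=\sum_{y\in\mathcal P_0}\chi(\ell_y(x))\,e^{i\tau\ell_y(x)}.$$

For $\|x\|<2\varepsilon$ this is the Fourier transform in $t$ of

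$$\chi\,\partial_tm=\partial_t(\chi\Delta)-\chi'\Delta+N\chi\,\partial_t(t+\|x\|^2)^{n/2}.$$

The transform of the last term is $O(N\tau^{-j})$ for every fixed $j$, hence $O(1)$ for $\tau\ge1/r\ge N^{\gamma/2}$. Plancherel's theorem applied to the other two terms gives

$$\int_{1/r}^\infty\int_{\|x\|<2\varepsilon}|G|^2\,dx\,\frac{d\tau}{\tau^2}\lesssim D^2+1.\tag{5}$$

*Step 3: localization.* Fix a Schwartz function $\varphi\ge0$, with $\varphi\ge1$ on $S(0,1)$, whose Fourier transform is supported in $S(0,\varepsilon)$. For $v\in Z$ let $\varphi_v(y)=\varphi((y-v)/r)$. As $Z$ is $r$-separated, $\sum_v\varphi_v^2\lesssim1$. Fix also a smooth $\kappa:\mathbb{R}^n\to[0,1]$, supported in $\|x\|<2\varepsilon$ and equal to one on $S(0,\varepsilon)$. Put

$$\mathcal P_1=\{y\in\mathcal P_0\mid |\|y\|^2-1|\le3\varepsilon\},\qquad G_v(x,\tau)=\sum_{y\in\mathcal P_1}\varphi_v(y)\,e^{i\tau\ell_y(x)}.$$

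For fixed $\tau\ge1/r$, let $T_v$ be the Fourier multiplier in $x$ which multiplies $e^{-2i\tau x^Ty}$ by $\varphi_v(y)$, for all $y\in\mathbb{R}^n$. By Plancherel's theorem,

$$\sum_v\|T_v(\kappa G)\|_{L^2}^2\lesssim\|\kappa G\|_{L^2}^2.$$

The convolution kernel of $T_v$ is supported in $S(0,\varepsilon/2)$, and $\chi(\ell_y(x))=1$ for $y\in\mathcal P_1$ and $\|x\|<2\varepsilon$. So for $\|x\|<\varepsilon/2$ the points of $\mathcal P_1$ contribute exactly $G_v$ to $T_v(\kappa G)$.

A point $y\in\mathcal P_0\setminus\mathcal P_1$ has $\|y-v\|\ge\varepsilon/2$. Write $\kappa(x)\chi(\ell_y(x))=\int B_y(\xi)e^{-ix^T\xi}d\xi$, where $B_y$ decreases rapidly, uniformly in $y$. The contribution of $y$ is at most

$$\int|B_y(\xi)|\,\varphi_v\Big(y+\frac{\xi}{2\tau}\Big)d\xi=O(r^j)$$

for every fixed $j$, as one sees by splitting the integral at $\|\xi\|=\varepsilon\tau/2$. Since $|Z|\le|\mathcal P_0|\lesssim N$ and $r\le N^{-\gamma/2}$, a large $j$ yields

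$$\sum_{v\in Z}\int_{\|x\|<\varepsilon/2}|G_v|^2dx\lesssim1+\int_{\|x\|<2\varepsilon}|G|^2dx.\tag{6}$$

*Step 4: the contribution of one point of $Z$.* Fix $v$ and $x$, and let $k=k_v(r)\ge1$. Regularity and the decay of $\varphi$ give $|G_v|\le Mk$, with a constant $M\ge1$. Also $\sum_{y\in\mathcal P_1}\varphi_v(y)^2\ge k$, because $\mathcal P_0\cap S(v,r)\subset\mathcal P_1$.

The Fejér kernel and the coefficients $\varphi_v(y)$ are nonnegative. Keeping only the diagonal terms we get, for every $\tau_1>0$,

$$2\int_0^{\tau_1}|G_v|^2d\tau\ge\int_{-\tau_1}^{\tau_1}\Big(1-\frac{|\tau|}{\tau_1}\Big)|G_v|^2d\tau\ge\tau_1k.$$

Take $\tau_1=4M^2k/r$. Then $\int_0^{1/r}|G_v|^2d\tau\le\tau_1k/4$, and therefore

$$\int_{1/r}^{\infty}|G_v|^2\frac{d\tau}{\tau^2}\ge\frac k{4\tau_1}=\frac r{16M^2}.$$

With (5) and (6) this gives $r|Z|\lesssim D^2+1$. The lemma follows from (4). $\square$

We now smooth the dataset. Let $\psi\ge0$ be smooth, supported in $S(0,1)$ and of integral one. Put $\psi_h=h^{-n}\psi(\cdot/h)$ and

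$$F=\frac1N\sum_{y\in\mathcal P_0}\psi_h(\cdot-y).$$

We denote by $\omega$ the volume of $S(0,1)$.

**Lemma 5.2** *There is a smooth function $H$, with $\sup|H|\lesssim h$, having the following property. For every $j$ and every polynomial $f$ of degree at most $j$, the surface integral*

$$\frac1{2R}\int_{\|y\|=R}f\,\Big(F-H-\frac1\omega\Big)$$

*agrees on $J$ with an even polynomial in $R$ of degree at most $2j+n$. Moreover $\int_{\|y\|=R}F\lesssim1$ for $R\in J$.*

**Proof** Write $\mathcal Mf(x,z)=\int_{S(x,\sqrt z)}f$ and $F_0=F-1/\omega$. For $\|x\|\le3\varepsilon/2$ and $|z-1|\le10\varepsilon$ we have

$$\mathcal MF_0(x,z)=\frac1N\int\psi_h(w)\Delta(x-w,z)\,dw=z^{n/2}\int_{S(0,1)}F_0(x+\sqrt z\,w)\,dw.$$

By the first expression, the $L^2$ norm of $\mathcal MF_0$ on this set is at most $N^{-1/2}$. By the second, its derivatives of order $2n+1$ are $O(h^{-3n-1})$.

Consider a point with $\|x\|\le\varepsilon$ and $|z-1|\le\varepsilon$. On the ball of radius $\eta=h^{3n+2}$ around it, $\mathcal MF_0$ is within $O(\eta^{2n+1}h^{-3n-1})$ of its Taylor polynomial of degree $2n$. By the equivalence of norms on such polynomials, the derivatives of $\mathcal MF_0$ of order at most $2n$ at the point are

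$$O\big(\eta^{-3n}N^{-1/2}+\eta h^{-3n-1}\big)=O(h).\tag{7}$$

Since $\partial_z\mathcal MF_0(0,R^2)=\frac1{2R}\int_{\|y\|=R}F_0$, the last assertion follows.

Put $\mu=(n-1)/2$. We use two facts on the wave equation in odd dimension $n\ge3$, with $R$ as time [9, §2.4.1].

- The solution with initial value $0$ and smooth initial velocity $f$ is, for $R>0$, a fixed nonzero multiple of $\partial_z^\mu\mathcal Mf(x,R^2)$.
- For arbitrary smooth initial data, the solution at $(x,R)$ is a mean over $\{\|y-x\|=|R|\}$ of a linear expression in the derivatives of the data of order at most $\mu$, with coefficients polynomial in $R$ and in the direction (Huygens' principle).

Let $\Phi$ be the solution with initial data $(0,F_0)$. Let $\Psi$ be the solution, for all real times, whose data at time $1$ are $\kappa(2x)\Phi(x,1)$ and $\kappa(2x)\partial_R\Phi(x,1)$. By (7), these data and their derivatives up to order $\mu+1$ are $O(h)$. Hence $H=2\partial_R\Psi(\cdot,0)$ is $O(h)$.

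The solution with initial data $(0,H)$ is $\Psi(x,R)-\Psi(x,-R)$. In the region $\|x\|+|R-1|<\varepsilon/2$, Huygens' principle gives $\Psi(x,R)=\Phi(x,R)$ and $\Psi(x,-R)=0$. So $F_1=F_0-H$ satisfies $\partial_z^\mu\mathcal MF_1(x,R^2)=0$ in this region, which is a neighborhood of $\{0\}\times J$.

For a multi-index $\alpha$ let

$$M_\alpha(x,t)=\int_{\ell_y(x)\le t}y^\alpha F_1(y)\,dy.$$

Differentiation gives $\partial_{x_i}M_\alpha=2\partial_tM_{\alpha+e_i}$. Since $\partial_t^\mu M_0=0$ in our region, we have there

$$2^{|\alpha|}\partial_t^{\mu+|\alpha|}M_\alpha=\partial_x^\alpha\partial_t^\mu M_0=0.$$

Thus $\partial_tM_\alpha(0,R^2)=\frac1{2R}\int_{\|y\|=R}y^\alpha F_1$ is, on $J$, a polynomial in $R^2$ of degree less than $\mu+|\alpha|$. $\square$

**Lemma 5.3** *We have $|Y(R)|\gtrsim(\log N)^{n-1}$ on a subset of $J$ of measure at least $|J|/2$.*

**Proof** Let $d=\lfloor c_1\log N\rfloor$, where $c_1>0$ is chosen at the end. Until then the implied constants do not depend on $c_1$.

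Let $f_1,\dots,f_q$ be real homogeneous harmonic polynomials, of degrees $d_i\le d$, forming an orthonormal basis of the spherical harmonics of degree at most $d$. Then $q\asymp d^{n-1}$. The addition formula gives $|f_i|\lesssim\sqrt q$ on $\{\|u\|=1\}$. By homogeneity and the interior estimates for harmonic functions, the $f_i$ and their gradients are bounded by $e^{O(d)}$ on $S(0,2)$ (see [8] for spherical harmonics).

For $R\in J$ define the $q\times q$ matrix

$$X(R)_{ij}=\frac1{2R}\int_{\|y\|=R}f_if_j\,(F-H).$$

By lemma 5.2,

$$X(R)=\frac1{2\omega}\operatorname{diag}\big(R^{\,n-2+2d_i}\big)+X_0(R),$$

where the entries of $X_0$ are even polynomials of degree $O(d)$. This formula extends $X$ to all real $R$. Because $n$ is odd,

$$X(1)-X(-1)=\omega^{-1}I.\tag{8}$$

Let $k=\lceil q/2\rceil$, and denote singular values by $s_1\ge s_2\ge\cdots$. Weyl's inequality $s_{2k-1}(X-X')\le s_k(X)+s_k(X')$ and (8) show that $s_k\ge1/(2\omega)$ for one of the matrices $X(\pm1)$.

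Let $\Pi(R)$ be the sum of the squares of all $k\times k$ minors of $X(R)$. It is a polynomial of degree $O(dk)$. By the Cauchy–Binet formula it is also the $k$-th elementary symmetric function of the squared singular values. Hence

$$\max_{[-2,2]}\Pi\ge(2\omega)^{-2k}.\tag{9}$$

Now let $J'=\{R\in J\mid |Y(R)|\le k/2\}$ and take $R\in J'$. On $\{\|y\|=R\}$ the function $F$ is nonnegative and has integral $O(1)$. By the maximality of $Y(R)$, it is supported there within $3\sqrt h$ of $Y(R)$. Move its mass to the nearest point of $Y(R)$ and drop $H$. This changes $X(R)$ by at most $e^{O(d)}\sqrt h$ in norm, and produces a matrix of rank at most $k/2$.

So all singular values of $X(R)$ are at most $e^{O(d)}$, and all but at most $k/2$ of them are at most $e^{O(d)}\sqrt h$. It follows that

$$\Pi(R)\le2^qe^{O(dk)}h^{k/2}\qquad(R\in J').\tag{10}$$

Remez' inequality [6, §5.1] states that a polynomial of degree $j$ satisfies $\max_{[-2,2]}|\Pi|\le(16/|J'|)^j\sup_{J'}|\Pi|$. If $|J'|\ge|J|/2$, then (9) and (10) give $h^{-k/2}\le e^{O(dk)}$, that is, $\log N\lesssim d$. This is false when $c_1$ is small enough. Hence $|J'|<|J|/2$, and outside $J'$ we have $|Y(R)|>k/2\gtrsim d^{n-1}$. $\square$

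**Proof of the lower bound in theorem 3.2** If $D>\sqrt N$ there is nothing to prove. Otherwise lemmas 5.1 and 5.3 give $D^2+1\gtrsim(\log N)^{n-1}$. $\square$

**Proof of the lower bound in theorem 3.1** Let $|\mathcal P|\le p$. We may assume that $E=E(\mathcal P,g)\le p^{-1/2}$. Since $\|V\|_{L^2(W)}\le pE$, proposition 3.3 provides $N\ge0$ with

$$D(\mathcal P,N)\lesssim pE\le\sqrt p.$$

If $N\ge\sqrt p$, theorem 3.2 gives $pE\gtrsim(\log p)^{(n-1)/2}$. If $N<\sqrt p$, then $|\mathcal P_0|\lesssim\sqrt p$ by (3). Proposition 2.1 i), applied to a box in $W_0$, then gives the stronger bound $E\gtrsim p^{-1/2}$. $\square$

## 6 Counting the separable dichotomies

Call a nonempty proper subset $\mathcal A$ of $\mathcal P$ *barycentric* if

$$\max_{a\in\mathcal A}\|a-g(\mathcal A)\|<\min_{b\in\mathcal P\setminus\mathcal A}\|b-g(\mathcal A)\|.$$

Let $\beta_n(p)$ be the largest number of barycentric subsets of a set of $p$ points in $\mathbb{R}^n$.

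A center chosen independently of the labels strictly separates at most $p+1$ subsets. A free center strictly separates $O(p^{n+1})$, since distinct subsets correspond to distinct cells of the arrangement of the $p$ hyperplanes $t=\ell_y(x)$ in $\mathbb{R}^{n+1}$ (compare [7]).

**Theorem 6.1** *For fixed $n$,*

$$\frac{p^{n+1}}{\Lambda(p)^{n/2}}\lesssim\beta_n(p)\lesssim p^{n+1}.$$

*In particular $\beta_n(p)\asymp p^{n+1}$ for even $n$.*

**Proof** Only the lower bound remains. Run algorithm 1 with $\rho=1/8$, $z_1=1$ and $z_2=4$. For a large constant $b$ put $q=\lceil b\sqrt L\rceil$. Call $(x,z)\in W$ *good* if

$$\|V(x,z)\|\le q/4\qquad\text{and}\qquad z<\|y-x\|^2\le z+b/N\ \text{ for some }y\in\mathcal P.$$

By theorem 4.1 the first condition fails with probability $O(b^{-2})$. Raising $z$ by $b/N$ raises each $\sigma(u_i)^n$ by at least $cb/N$, with $c>0$ independent of $b$, and keeps $\sigma(u_i)<s_0$. So the $i$-th ray supplies a point $y$ with probability at least $\min\{1,cb\lambda_i\}$. By independence the second condition fails with probability at most $e^{-cb}$. We can therefore fix $b$ and $\theta$ so that the good pairs fill at least half of $W$.

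For $\mathcal A\subset\mathcal P$, let $\Omega_{\mathcal A}$ be the set of those $x$ for which some good pair $(x,z)$ has $\mathcal A(x,z)=\mathcal A$. Given $x$ and $\mathcal A$, all such $z$ lie in an interval of length $b/N$ ending at $\min_{y\in\mathcal P\setminus\mathcal A}\|y-x\|^2$. Hence

$$\sum_{\mathcal A}\operatorname{vol}(\Omega_{\mathcal A})\gtrsim N.\tag{11}$$

If $\Omega_{\mathcal A}$ is nonempty, then $\mathcal A\ne\mathcal P$ and $|\mathcal A|\gtrsim N$.

Choose $q$ distinct points of $S(0,1/4)$ with zero sum, and let $\mathcal Q_w$ be their translate by $w\in S(0,1/2)$. The set $\mathcal Q_w$ lies in every sphere of $W$, and it is disjoint from $\mathcal P$ for almost every $w$. For $x\in\Omega_{\mathcal A}$ put

$$w_{\mathcal A}(x)=x-\frac1q\sum_{y\in\mathcal A}(y-x).$$

Then $\|w_{\mathcal A}(x)\|\le3/8$. If $w=w_{\mathcal A}(x)$ and $\mathcal Q_w$ is disjoint from $\mathcal P$, the barycenter of $\mathcal A\cup\mathcal Q_w$ is exactly $x$. So $\mathcal A\cup\mathcal Q_w$ is a barycentric subset of $\mathcal P\cup\mathcal Q_w$.

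The map $w_{\mathcal A}$ is a homothety of ratio $1+|\mathcal A|/q\gtrsim N/q$. By (11),

$$\int_{S(0,1/2)}\big|\{\mathcal A\mid w\in w_{\mathcal A}(\Omega_{\mathcal A})\}\big|\,dw=\sum_{\mathcal A}\Big(1+\frac{|\mathcal A|}q\Big)^n\operatorname{vol}(\Omega_{\mathcal A})\gtrsim\frac{N^{n+1}}{L^{n/2}}.$$

Thus for some $w$ the set $\mathcal P\cup\mathcal Q_w$, which has $O(N)$ points, has $\gtrsim N^{n+1}/\Lambda(N)^{n/2}$ barycentric subsets. Take for $N$ a small constant multiple of $p$, and add remote points to reach exactly $p$. $\square$

**Remark.** Barycentric subsets are defined by strict inequalities, so the lower bound is also attained by sets in general position.

**Remark.** For odd $n\ge3$ we have not determined the exact order of $\beta_n(p)$. Theorem 3.1 bounds a mean square error, and it does not rule out exact barycentric separation of a fixed fraction of the dichotomies.
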